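# A CONSUMPTION-INVESTMENT PROBLEM WITH AN INEXACT EULER EQUATION: ERROR BOUNDS WITHOUT STRONG CONCAVITY

Claude

*Autonomous unpublished manuscript*

In this paper the Euler characterization of the optimal policy is extended to policies that satisfy the Euler equation only approximately. The model has one good, a concave differentiable production function and positive i.i.d. returns with an arbitrary distribution. The utility is strictly concave and satisfies an Inada condition and an elasticity bound at zero. The Euler error is read as an implied discount factor. Suppose that this factor stays between two discount factors for which the problem has a solution with finite value, and that a suitable transversality condition holds. It is proved that the policy then lies between the two corresponding optimal policies, and its loss of value is bounded in terms of these policies. If the initial wealth is fixed and the value remains finite at some larger discount factor, errors of size $\varepsilon$ cost $o(\varepsilon)$, and for almost every such discount factor they cost $O(\varepsilon^2)$. No bound on curvature is needed, and examples show that these rates cannot be improved.

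*Keywords:* discounted Markov decision processes, stochastic Euler equation, Euler residuals, error bounds, consumption and investment problems

*Classification:* 90C40, 93E20, 91B62

## 1. INTRODUCTION

This paper deals with the discounted problem of consumption and investment in discrete time (see [2, 11] and [13]). An investor with wealth $x_t$ obtains the output $h(x_t)$, consumes $a_t$, and invests the rest at a random return $\xi_t$. For smooth data, Cruz-Suárez, Montes-de-Oca and Zacarías [4, Lemma 5.6] proved that the optimal policy solves the Euler equation (EE). They also proved that a stationary solution of the EE is optimal if it satisfies a transversality condition.

Much is known about exact solutions of the EE. Kamihigashi [9, 10] gave conditions under which transversality is necessary. Mitra and Roy replaced it by continuity of the policy in the canonical growth model [15], and for more general technologies they added a lower bound on the propensity to consume [16]. These theorems do not apply if the EE has an error, however small.

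For inexact solutions the closest result is due to Santos [19]. Under strong concavity and compactness assumptions, a residual of size $\varepsilon$ gives a policy error $O(\varepsilon)$ and a loss of value $O(\varepsilon^2)$. The constants depend on the modulus of concavity, which may be zero in the model of [4]. Other methods estimate the error of a given numerical solution by simulation or duality (see [6, 7] and [18]), or bound it from below (see [8]).

Here the error is measured by the implied discount factor $\beta_t$, the number that makes the EE exact at time $t$. This is in the spirit of Kubler and Schmedders [12], who regard an approximate equilibrium as an equilibrium of a nearby economy. Suppose that Assumptions 4.1 and 4.2 below hold, that $\beta_t$ and the true factor $\alpha$ lie in $[b,c]$, and that the problem has a solution with finite value for the factor $c$. Suppose also that the policy satisfies a transversality condition formed with the $\beta_t$, or that its propensity to consume is bounded away from zero. The contributions are the following.

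1. The policy lies between the optimal policies for $c$ and $b$, and both bounds are attained (Theorem 5.2). It may be discontinuous, randomized or history dependent. The case $b=c=\alpha$ gives the characterization in [4].
2. Its loss is bounded by losses due to constant, wrong discount factors, when these are finite. The bound is attained if $\alpha=b$ or $\alpha=c$ (Theorem 5.4).
3. Fix the initial wealth and let $[b,c]=[\alpha-\varepsilon,\alpha+\varepsilon]$. The loss is $o(\varepsilon)$, and both of Santos's rates hold for almost every $\alpha$ with no curvature assumption. They hold for every $\alpha$ if relative risk aversion is bounded away from zero (Theorem 5.6). In general the exceptional set can contain any null subset of a compact subinterval of $(0,1)$.

In addition, for relative risk aversion between two positive constants, Theorem 5.7 gives explicit bounds for continuous policies whose marginal propensity to consume is bounded away from zero.

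To the author's knowledge these error bounds are new. No novelty is claimed for the case $b=c$. The proofs use the order structure of the one-good model, so they do not replace the results of [19] for several goods.

Section 2 fixes the notation, and Section 3 contains a lemma on changes of the discount factor. The consumption-investment problem is described in Section 4. The main results are proved in Section 5, and Section 6 examines their sharpness through examples.

## 2. MARKOV DECISION PROCESSES: BASICS

Consider a Markov decision model with state and action spaces $[0,\infty)$, feasible sets $A(x)$, a measurable reward $r$ with values in $[-\infty,\infty)$, and dynamics $x_{t+1}=F(x_t,a_t,\xi_t)$. The $\xi_t$ are i.i.d. copies of a random variable $\xi$.

All policies are realized on one probability space and are driven by the same noise. Randomization uses auxiliary i.i.d. uniform variables $\eta_t$, independent of $\{\xi_t\}$. Let $\mathcal F_t=\sigma(\eta_0,\dots,\eta_t,\xi_0,\dots,\xi_{t-1})$ and $E_t=E[\,\cdot\mid\mathcal F_t]$. A policy $\pi$ started at $x$ is an adapted sequence $a_t\in A(x_t)$. It is stationary if $a_t=f(x_t)$ for a measurable $f$. Relations between random variables are understood almost surely.

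Since the discount factor will vary, it appears in the notation. For $z\in(0,1)$ put
$$S_z(x)=\sup_\pi E\sum_{t\ge0}z^tr^+(x_t,a_t).$$
When this is finite, put
$$v_z(\pi,x)=E\sum_{t\ge0}z^tr(x_t,a_t),\qquad V_z(x)=\sup_\pi v_z(\pi,x).$$

**Definition 2.1.** A factor $z\in(0,1)$ is *admissible* if, for every $x>0$, $S_z(x)<\infty$, $V_z(x)>-\infty$, and some policy attains $V_z(x)$.

Given $\mathcal F_s$, the continuation of a policy is a policy started at $x_s$. Hence
$$E_s\sum_{t\ge s}z^{t-s}r(x_t,a_t)\le V_z(x_s),\tag{1}$$
with equality for a stationary policy that is optimal from every state.

## 3. MARKOV DECISION PROCESSES: A PRELIMINARY RESULT

The next lemma rests on summation by parts, a device used by Quah and Strulovici [17] to compare valuations under different discount rates.

**Lemma 3.1.** Let $c$ be admissible, with $V_c$ nondecreasing and with a stationary optimal policy $f$. Let $\pi$ be a policy whose states satisfy $0<x_t\le x_t^f$ for all $t$, both policies being started at $x$. Suppose that $\sum_t\theta^tE|r(x_t,a_t)|<\infty$ for both policies, where $\theta\in[c,1)$. Put $D(z)=v_z(f,x)-v_z(\pi,x)$. Then
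$$Q(z)=\frac{D(z)-D(c)}{z-c}$$
is nonnegative and nondecreasing on $(0,\theta]\setminus\{c\}$.

*Proof.* Write $D(z)=\sum_td_tz^t$ and $D_s=\sum_{t\ge s}c^{t-s}d_t$. By (1) and $V_c(x_s)\le V_c(x_s^f)$, each $D_s$ is nonnegative. Now $(z^t-c^t)/(z-c)=\sum_{s=1}^tz^{s-1}c^{t-s}$. Absolute convergence permits a change in the order of summation, which gives $Q(z)=\sum_{s\ge1}D_sz^{s-1}$. $\square$

## 4. CONSUMPTION-INVESTMENT PROBLEM

In the consumption-investment problem (CIP), $A(x)=[0,h(x)]$, $r(x,a)=U(a)$, and
$$i_t=h(x_t)-a_t,\qquad x_{t+1}=\xi_ti_t .$$
The return $\xi$ has an arbitrary distribution on $(0,\infty)$. The following assumptions are in force from now on.

**Assumption 4.1.** The function $h$ is continuous and concave on $[0,\infty)$, with $h(0)=0$. It is differentiable on $(0,\infty)$, with $h'>0$.

**Assumption 4.2.**

a) $U$ is differentiable, strictly increasing and strictly concave on $(0,\infty)$, with $U'(0+)=\infty$ and $U(0)=U(0+)\in[-\infty,\infty)$.

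b) $\limsup_{a\downarrow0}\,aU'(a)/(1+|U(a)|)<\infty$.

There is then a constant $K>0$ such that, for $a>0$ and $0<\lambda\le1$,
$$aU'(a)\le K(1+|U(a)|),\qquad 1+U^-(\lambda a)\le\lambda^{-K}(1+U^-(a)).\tag{2}$$
For large $a$ the first inequality follows from $(a-1)U'(a)\le U(a)-U(1)$. It implies that $a^K(1+U^-(a))$ is nondecreasing, which is the second inequality.

The next two lemmas collect facts of a standard kind (see [1, 9] and [11]). Proofs are included to cover the present assumptions.

**Lemma 4.3.** If $S_\theta(x)<\infty$ and $V_\theta(x)>-\infty$ for all $x>0$, then every $z\in(0,\theta)$ is admissible.

*Proof.* Only attainment needs proof. Let $\hat x_t$ be the wealth when nothing is consumed. Every policy has $a_t\le h(\hat x_t)$. The policy that consumes only at time $t$ shows that
$$EU^+(h(\hat x_t))\le\theta^{-t}S_\theta(x).\tag{3}$$
By Assumption 4.1, the feasible consumption sequences form a convex set that is closed under almost sure convergence. Take a maximizing sequence, and apply weak compactness in $L^2$ and Mazur's lemma to the bounded variables $a_t/h(\hat x_t)$. This gives convex combinations that are still maximizing and converge almost surely for every $t$. By (3) and Fatou's lemma, the limit is optimal. $\square$

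**Lemma 4.4.** Let $z$ be admissible and $H_z(k)=EV_z(\xi k)$. The optimal policy is unique and stationary; denote it by $f_z$. The functions $f_z$ and $g_z=h-f_z$ are positive, continuous and nondecreasing on $(0,\infty)$. The function $V_z$ is concave and nondecreasing, and for $x>0$,
$$V_z'(x)=U'(f_z(x))h'(x),\qquad U'(f_z(x))=zH_z'(g_z(x))=zE[\xi V_z'(\xi g_z(x))].\tag{4}$$
Moreover, for a constant $C_z$,
$$xV_z'(x)\le C_z(1+|V_z(x)|).\tag{5}$$
Along the optimal path $(x_t^z,a_t^z,i_t^z)$,
$$z^tE|V_z(x_t^z)|\to0,\qquad z^tE[x_t^zV_z'(x_t^z)]\to0.\tag{6}$$

*Proof.* The index $z$ is omitted. Convex combinations of feasible consumption sequences are feasible from the corresponding combination of initial wealths, and more wealth preserves feasibility. So $V$ is concave, nondecreasing and continuous on $(0,\infty)$. Nearly optimal continuations can therefore be chosen from a countable family, and the usual concatenation argument gives
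$$V(x)=\sup_{0\le a\le h(x)}\{U(a)+zH(h(x)-a)\}.$$
The same argument shows that an optimal policy chooses a maximizer at each step.

The function $H$ is concave and finite on $(0,\sup h)$. Indeed, $H<\infty$ there because $S_z<\infty$, and $H>-\infty$ because $V(x)\le U(h(x))+zH(h(x))$. The maximizer $f(x)$ is unique by strict concavity, and it is positive because $U'(0+)=\infty$.

Near $x$, the function $y\mapsto U(h(y)-g(x))+zH(g(x))$ is a differentiable minorant of $V$ that touches it at $x$. This gives the formula for $V'$. Monotone convergence of difference quotients gives $H'(k)=E[\xi V'(\xi k)]$. Since $V'\ge U'(h)h'$, it follows that $H'(0+)=\infty$. Thus $g(x)>0$, and the first-order condition completes (4).

Let $y>x$. If one of $f,g$ were smaller at $y$ than at $x$, the other would be larger. This contradicts $U'(f)=zH'(g)$. So both are nondecreasing, and they are continuous because their sum is.

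Concavity gives $xV'(x)\le2(V(x)-V(x/2))$, which proves (5) for $x\ge1$. For $x<1$, half of the optimal consumption from $x$ is feasible from $x/2$. By (2),
$$-V(x/2)\le2^KE\sum_tz^t(1+U^-(a_t^z))\le2^K\Big(\frac1{1-z}+S_z(1)-V(x)\Big),$$
and (5) follows. Finally, $z^tE|V(x_t^z)|\le\sum_{s\ge t}z^sE|U(a_s^z)|\to0$. Together with (5), this gives (6). $\square$

A policy is *interior* if $0<a_t<h(x_t)$ for all $t$. For such a policy put
$$m_t=U'(a_t),\qquad p_t=m_th'(x_t),\qquad \beta_t=\frac{m_t}{E_t[\xi_tp_{t+1}]},\qquad B_{s,t}=\beta_s\cdots\beta_{t-1}.$$
The variable $\beta_t$ is the *implied discount factor*. For a stationary policy $f$ it is a function $\beta_f(x_t)$ of the state. If $\beta_t>0$, then
$$m_ti_t=\beta_tE_t[p_{t+1}x_{t+1}].\tag{7}$$

**Definition 4.5.** Let $x>0$ and $0<b\le c<1$. The class $\mathcal E_x[b,c]$ consists of the interior policies started at $x$ that have $b\le\beta_t\le c$ for all $t$ and satisfy at least one of the following conditions:

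- (T) $\liminf_{t\to\infty}E[B_{0,t}\,p_tx_t]=0$.
- (P) There is a constant $\kappa>0$ such that $a_t\ge\kappa h(x_t)$ for all $t$.

### 4.1. Remarks about the CIP

1. Assumption 4.2 b) is automatic if $U(0)$ is finite, since $aU'(a)\le U(a)-U(0)$. It also holds for the logarithm and for all power utilities. The density and the second derivatives assumed in [4] are not needed.
2. The EE for the factor $\alpha$ says that $\beta_t=\alpha$, and the usual unit-free residual is $\alpha/\beta_t-1$. When $\beta_t=\alpha$, condition (T) follows from the transversality condition (27) of [4].
3. By (4) and (6), $f_z\in\mathcal E_x[z,z]$ for every admissible $z$.

## 5. MAIN RESULTS ABOUT THE CIP

The first step is a comparison principle. It is related to the monotonicity of Coleman's operator [3] and to the known monotonicity of optimal investment in the discount factor (see [5] and [14]). Here neither policy has to be optimal or stationary. Bars denote quantities that belong to $\bar\pi$.

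**Lemma 5.1.** Let $\pi$ and $\bar\pi$ be interior, with $x_s=\bar x_s$ and $0<\beta_t\le\bar\beta_t$ for $t\ge s$. If
$$\liminf_{t\to\infty}E_s\big[B_{s,t}\,p_tx_t\mathbf 1_{\{x_t>\bar x_t\}}\big]=0,\tag{8}$$
then $a_s\ge\bar a_s$.

*Proof.* Put
$$Z_t=(m_t-\bar m_t)^+(i_t-\bar i_t)^+,\qquad Y_t=(m_t-\bar m_t)^+h'(x_t)(x_t-\bar x_t)^+ .$$
On $\{i_t>\bar i_t\}$ one has $h'(x_{t+1})\le h'(\bar x_{t+1})$. Hence, on this event,
$$m_t-\bar m_t\le\beta_tE_t[\xi_t(p_{t+1}-\bar p_{t+1})]\le\beta_tE_t[\xi_th'(x_{t+1})(m_{t+1}-\bar m_{t+1})^+].$$
Multiplication by $(i_t-\bar i_t)^+$ gives $Z_t\le\beta_tE_tY_{t+1}$.

If $Y_t>0$, then $a_t<\bar a_t$, and so
$$i_t-\bar i_t>h(x_t)-h(\bar x_t)\ge h'(x_t)(x_t-\bar x_t).$$
Thus $Y_t\le Z_t$. Iteration yields $Z_s\le E_s[B_{s,t}Y_t]$ for $t>s$. Since $Y_t\le p_tx_t\mathbf 1_{\{x_t>\bar x_t\}}$, condition (8) gives $Z_s=0$. But $a_s<\bar a_s$ would make both factors of $Z_s$ positive. $\square$

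**Theorem 5.2.** Let $b\le c$ be admissible, and let $\pi$ be an interior policy started at $x>0$.

a) If $\beta_t\ge b$ for all $t$, then $a_t\le f_b(x_t)$ for all $t$.

b) If $\pi\in\mathcal E_x[b,c]$, then for all $t$,
$$f_c(x_t)\le a_t\le f_b(x_t),\qquad i_t^b\le i_t\le i_t^c,\qquad x_t^b\le x_t\le x_t^c.\tag{9}$$
The bounds are attained, since $f_b,f_c\in\mathcal E_x[b,c]$.

c) Conversely, suppose that (9) holds and $v_c(f_b,x)>-\infty$. Then each $p_tx_t$ is integrable and $c^tE[p_tx_t]\to0$. In particular, (T) holds if $\beta_t\le c$ for all $t$.

*Proof.* Fix $s$. Let $\pi^z$ follow $\pi$ before time $s$ and $f_z$ from time $s$ on.

a) Apply Lemma 5.1 with $\pi^b$ as the first policy and $\pi$ as the second. Condition (8) holds by (6), so $f_b(x_s)\ge a_s$.

b) Apply Lemma 5.1 to $\pi$ and $\bar\pi=\pi^c$. Under (T), condition (8) follows from Fatou's lemma and $B_{0,t}\ge b^sB_{s,t}$.

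Under (P), one has $x_th'(x_t)\le h(x_t)\le a_t/\kappa$. Also $a_t\ge\kappa\bar a_t$ on $\{x_t>\bar x_t\}$. By (2),
$$p_tx_t\mathbf 1_{\{x_t>\bar x_t\}}\le\frac K\kappa\Big(U^+(a_t)+\kappa^{-K}\big(1+U^-(\bar a_t)\big)\Big).$$
Since $c$ is admissible, the $E_s$-expectations of the right side are summable with weights $c^t$. As $B_{s,t}\le c^{t-s}$, condition (8) holds again.

Thus $a_s\ge f_c(x_s)$. The other inequalities in (9) follow from a) and induction, because $g_b$ and $g_c$ are nondecreasing.

c) By (9), (4) and (5),
$$p_tx_t\le x_tV_c'(x_t)\le C_c\big(1+V_c^+(x_t^c)+V_c^-(x_t^b)\big).$$
The term $V_c^+(x_t^c)$ is handled by (6). By (1),
$$c^tEV_c^-(x_t^b)\le\sum_{s\ge t}c^sEU^-(a_s^b),$$
which is finite and tends to zero. $\square$

Taking $b=c=\alpha$ and using Lemma 4.4, a policy is optimal if and only if it is interior, solves the EE and satisfies (T). This recovers [4, Lemma 5.6].

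A small error in each action does not by itself control the loss, because the errors also change the states that are visited. The following tangent inequality is needed.

**Lemma 5.3.** Let $\pi$ be interior, with $0<b\le\beta_t\le c$ and with $U(a_t)$ and $p_tx_t$ integrable for all $t$. Let $\bar\pi$ be any policy with the same initial wealth, and put $\Delta_t=\bar i_t-i_t$. Then, for $z>0$ and $T\ge1$,
$$\sum_{t=0}^Tz^tE[m_t(\bar a_t-a_t)]\le\sum_{t=0}^{T-1}z^tE\Big[\Big(\frac z{\beta_t}-1\Big)m_t\Delta_t\Big]-z^TE[m_T\Delta_T],\tag{10}$$
and all terms are finite. The left side is at least $\sum_{t=0}^Tz^tE[U(\bar a_t)-U(a_t)]$.

*Proof.* By (2) and (7), $m_th(x_t)$ is integrable. For $t\ge1$, concavity gives
$$m_th(\bar x_t)\le m_th(x_t)+\xi_{t-1}p_t\Delta_{t-1}.$$
Now $E_{t-1}[\xi_{t-1}p_t]=m_{t-1}/\beta_{t-1}$ and $\Delta_{t-1}\le h(\bar x_{t-1})$. So $m_th(\bar x_t)$ is integrable, by induction.

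The same inequality says that $m_t(\bar a_t-a_t)\le\xi_{t-1}p_t\Delta_{t-1}-m_t\Delta_t$. Also $\bar a_0-a_0=-\Delta_0$. Taking expectations and summing gives (10). The last assertion follows from the concavity of $U$. $\square$

For a fixed $x$, define
$$\ell(z,z')=V_z(x)-v_z(f_{z'},x).$$
This is the loss from optimizing with the factor $z'$ when the true factor is $z$.

**Theorem 5.4.** Let $b<c$ be admissible and $\alpha\in[b,c]$. Suppose that $v_c(f_b,x)>-\infty$, and let $\pi\in\mathcal E_x[b,c]$.

a) The loss satisfies
$$V_\alpha(x)-v_\alpha(\pi,x)\le\ell(\alpha,c)+\frac{\alpha-b}{c-b}\,\ell(c,b).\tag{11}$$
Equality holds for $\alpha=b$, $\pi=f_c$, and for $\alpha=c$, $\pi=f_b$.

b) Let $\theta>c$ be admissible, with $v_\theta(f_b,x)>-\infty$. Then $G(z)=v_\theta(f_z,x)$ is finite and nondecreasing on $[b,c]$, and
$$V_\alpha(x)-v_\alpha(\pi,x)\le\frac{c-b}{\theta-c}\,\big(G(c)-G(b)\big).\tag{12}$$

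*Proof.* a) By (9) and the optimality equation,
$$U(a_t)\ge U(f_c(x_t))=V_c(x_t)-cH_c(g_c(x_t))\ge V_c(x_t^b)-cE_tV_c(x_{t+1}^c).$$
So $U^-(a_t)$ is integrable, and $U^+(a_t)$ is integrable because $S_c(x)<\infty$. In view of Theorem 5.2 c), Lemma 5.3 applies to $\pi$.

First use (10) with $z=c$ and $\bar\pi=f_b$. Then $\Delta_t\le0$, so the sum on the right is nonpositive. By (7), the last term is at most $c^{T+1}E[p_{T+1}x_{T+1}]$, which tends to zero.

Next use (10) with $z=b$ and $\bar\pi=f_c$. Then $\Delta_t\ge0$, and the whole right side is nonpositive. Consequently,
$$v_c(\pi,x)\ge v_c(f_b,x)>-\infty,\qquad v_b(\pi,x)\ge v_b(f_c,x).\tag{13}$$

Apply Lemma 3.1 to $f_c$ and $\pi$, with $\theta=c$. By (13), $D(c)\le\ell(c,b)$ and $D(b)\le0$. For $\alpha<c$ it follows that $Q(\alpha)\ge Q(b)\ge D(c)/(c-b)$. Hence
$$D(\alpha)=D(c)-(c-\alpha)Q(\alpha)\le\frac{\alpha-b}{c-b}\,\ell(c,b).$$
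The final bound also holds for $\alpha=c$. The loss equals $\ell(\alpha,c)+D(\alpha)$, so (11) is proved. The two cases of equality are immediate.

b) Let $b\le z<z'\le c$. The first inequality of (13), applied to $f_z\in\mathcal E_x[b,\theta]$, gives $G(z)\ge G(b)>-\infty$. Applied to $f_{z'}\in\mathcal E_x[z,\theta]$, it gives $G(z')\ge G(z)$.

Now apply Lemma 3.1 to $f_{z'}$ and $f_z$, with $z'$ in place of $c$. Here $D(z)=-\ell(z,z')$ and $D(z')=\ell(z',z)\ge0$. The inequality $Q(z)\le Q(\theta)$ yields
$$\frac{\ell(z,z')+\ell(z',z)}{z'-z}\le\frac{G(z')-G(z)}{\theta-z'}\le\frac{G(c)-G(b)}{\theta-c}.\tag{14}$$
Using (14) for the two terms of (11) gives (12). $\square$

Let $\ell^*=\sup_{z,z'\in[b,c]}\ell(z,z')$. By (11), the worst loss over $\alpha\in[b,c]$ and $\pi\in\mathcal E_x[b,c]$ lies between $\ell^*$ and $2\ell^*$. In this sense, errors that vary with time and history cost at most twice as much as constant ones.

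The finiteness hypotheses on $f_b$ in Theorem 5.4 are automatic if $U(0)$ is finite. The next lemma shows that they hold in general for short intervals.

**Lemma 5.5.** Let $\tau$ be admissible and $x>0$, and put $\rho(z)=(z^K\tau)^{1/(K+1)}$. There is a constant $C$ such that
$$E|U(a_t^z)|\le C\rho(z)^{-t},\qquad 0<z\le\tau,\ t\ge0.\tag{15}$$
For each $t$ and each $z_0>0$, the family $\{U(a_t^z):z_0\le z\le\tau\}$ is uniformly integrable.

*Proof.* Below, $C$ denotes constants independent of $z$ and $t$. Since $V_z(x)\ge v_z(f_\tau,x)$,
$$\sum_tz^tE|U(a_t^z)|\le2S_\tau(x)+\sum_t\tau^tEU^-(a_t^\tau)\le C.$$
Apply (10) to $\pi=f_z$ and let $T\to\infty$, using (2), (6) and (7). With $m_t^z=U'(a_t^z)$, every policy $\bar\pi$ then satisfies
$$\sum_tz^tE[m_t^z\bar a_t]\le\sum_tz^tE[m_t^za_t^z]\le C.\tag{16}$$
In particular, $E[m_t^za_t^\tau]\le Cz^{-t}$.

For $0<\lambda\le1$, concavity gives $U(\lambda a_t^\tau)\le U(a_t^z)+\lambda m_t^za_t^\tau$. By (2),
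$$U^-(a_t^z)\le\lambda^{-K}(1+U^-(a_t^\tau))+\lambda m_t^za_t^\tau .$$
The first term on the right does not depend on $z$ and has mean at most $C\lambda^{-K}\tau^{-t}$. The second has mean at most $C\lambda z^{-t}$. Since $\lambda$ is arbitrary, the negative parts are uniformly integrable. The choice $\lambda=(z/\tau)^{t/(K+1)}$ gives (15) for them.

For the positive parts, both assertions follow from (3) with $\theta=\tau$, because $\rho(z)\le\tau$. $\square$

Let $I$ be the interior of the set of admissible factors. By Lemma 4.3, it is an interval. For $x>0$, $\alpha\in I$ and small $\varepsilon>0$, define
$$M(\alpha,\varepsilon)=\max_\pm|f_{\alpha\pm\varepsilon}(x)-f_\alpha(x)|,\qquad \Lambda(\alpha,\varepsilon)=\sup_{\pi\in\mathcal E_x[\alpha-\varepsilon,\alpha+\varepsilon]}\big(V_\alpha(x)-v_\alpha(\pi,x)\big).$$
By Theorem 5.2, $M$ is exactly the largest error in initial consumption within this class.

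**Theorem 5.6.** Fix $x>0$ and let $\varepsilon\downarrow0$.

a) For every $\alpha\in I$, $M\to0$ and $\Lambda=o(\varepsilon)$.

b) For Lebesgue almost every $\alpha\in I$, $M=O(\varepsilon)$ and $\Lambda=O(\varepsilon^2)$. The exceptional set may depend on $x$.

c) If $a^\gamma U'(a)$ is nonincreasing for some $\gamma>0$, the rates in b) hold for every $\alpha\in I$.

d) If $\omega=\sup U-\inf U<\infty$, then $I=(0,1)$. For all $\delta,\varepsilon>0$ with $\delta+2\varepsilon<1$, the function $\Lambda(\cdot,\varepsilon)$ has a majorant on $(\varepsilon,1-\delta-\varepsilon)$ whose integral is at most $16\omega\varepsilon^2/\delta^2$. This bound does not depend on $x$, $h$ or $\xi$.

*Proof.* Fix $\alpha\in I$. Choose $\tau\in I$ with $\tau>\alpha$, and then $\theta\in(\alpha,\rho(\alpha))$. Let $J$ be a closed interval with $\alpha$ in its interior and $\max J<\theta<\rho(\min J)$. These choices do not depend on $x$. By (15) and Theorem 5.4, $G$ is finite and nondecreasing on $J$, and
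$$\Lambda(\alpha,\varepsilon)\le\frac{2\varepsilon}{\theta-\alpha-\varepsilon}\big(G(\alpha+\varepsilon)-G(\alpha-\varepsilon)\big).\tag{17}$$
The same bound holds at every interior point of $J$.

a) One has $v_\alpha(f_z,x)\le U(f_z(x))+\alpha H_\alpha(g_z(x))$. The concavity of $H_\alpha$ and (4) therefore give
$$\ell(\alpha,z)\ge\int_{f_\alpha(x)}^{f_z(x)}\big(U'(f_\alpha(x))-U'(s)\big)\,ds.\tag{18}$$
By (14), the left side tends to zero as $z\to\alpha$. Since $U'$ is strictly decreasing, $f_z(x)\to f_\alpha(x)$. This holds for every $x>0$.

By Lemma 4.4, $|f_z(y)-f_z(y')|\le|h(y)-h(y')|$. Induction then gives $a_t^z\to a_t^\alpha$ for every $t$, and Lemma 5.5 gives $EU(a_t^z)\to EU(a_t^\alpha)$. By (15), the series defining $G$ converges uniformly on $J$. Thus $G$ is continuous at $\alpha$, and (17) proves a).

b) The functions $G$ and $z\mapsto f_z(x)$ are monotone on $J$, so they have finite derivatives almost everywhere. At such interior points both rates follow, by (17). The interiors of countably many intervals $J$ cover $I$.

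c) The argument uses a duality bound of the type found in [6]. Let $z,z'$ be near $\alpha$, in either order. Put $u=\ln(z/z')$ and $\lambda_t=e^{tu}$. By (16),
$$\ell(z',z)\le\sum_t(z')^tE\big[U(a_t^{z'})-U(a_t^z)-\lambda_tm_t^z(a_t^{z'}-a_t^z)\big].$$
For $a,\bar a,\lambda>0$, the hypothesis on $U'$ gives
$$U(\bar a)-U(a)-\lambda U'(a)(\bar a-a)\le aU'(a)\int_1^{\bar a/a}(s^{-\gamma}-\lambda)\,ds\le aU'(a)\,|1-\lambda|\,|\lambda^{-1/\gamma}-1|.$$
The last step holds because the integral is largest when $\bar a/a=\lambda^{-1/\gamma}$. By (2) and (15),
$$\ell(z',z)\le Cu^2\sum_tt^2\Big(\frac{z'e^{|u|(1+1/\gamma)}}{\rho(z)}\Big)^t .$$
Since $\alpha<\rho(\alpha)$, the series is uniformly bounded for $z,z'$ near $\alpha$. Hence $\ell(z',z)=O((z-z')^2)$, and (11) gives $\Lambda=O(\varepsilon^2)$.

With $a=f_\alpha(x)$, the right side of (18) is at least $aU'(a)\int_1^{f_z(x)/a}(1-s^{-\gamma})\,ds$. For $z$ near $\alpha$, this is at least a positive constant times $(f_z(x)-a)^2$. So $M=O(\varepsilon)$.

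d) Lemma 4.3 gives $I=(0,1)$. Use (12) with $\theta=1-\delta/2$ to obtain
$$\Lambda(\alpha,\varepsilon)\le\frac{4\varepsilon}{\delta}\big(G(\alpha+\varepsilon)-G(\alpha-\varepsilon)\big).$$
The oscillation of $G$ is at most $2\omega/\delta$. Hence the integral of $G(\alpha+\varepsilon)-G(\alpha-\varepsilon)$ is at most $4\varepsilon\omega/\delta$. $\square$

The last result bounds the optimal policy by means of the candidate policy alone. For $U\in C^2$, its first hypothesis says that relative risk aversion lies in $[\gamma,\Gamma]$.

**Theorem 5.7.** Suppose that $a^\gamma U'(a)$ is nonincreasing and $a^\Gamma U'(a)$ is nondecreasing, where $0<\gamma\le\Gamma$. Let $\alpha$ be admissible and $0<b\le\alpha\le c$. Let $f$ be a continuous interior stationary policy with $b\le\beta_f\le c$ on $(0,\infty)$. Suppose that, for some $\kappa\in(0,1)$,
$$f(y)-f(x)\ge\kappa\,(h(y)-h(x)),\qquad 0\le x<y.\tag{19}$$
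Put $L(z)=\big(1-(1-\kappa)(\alpha/z)^{1/\gamma}\big)/\kappa$. Then:

a) $f_\alpha\le L(c)^{\Gamma/\gamma}f$.

b) If $h$ is unbounded and $L(b)>0$, then $f_\alpha\ge L(b)^{\Gamma/\gamma}f$.

*Proof.* Put $g=h-f$ and $\Psi(k)=E[\xi h'(\xi k)U'(f(\xi k))]$. Then $\Psi$ is nonincreasing and $U'(f)=\beta_f\Psi(g)$. For $q>0$, put $\lambda_q=(1-(1-\kappa)q)/\kappa$. If $f(y)=qf(x)$, then (19) gives
$$g(y)\ge h(x)-\lambda_qf(x)\quad(q\le1),\qquad g(y)\le h(x)-\lambda_qf(x)\quad(q\ge1).\tag{20}$$
Such a $y$ exists for $q\le1$ by continuity. It exists for every $q$ if $h$ is unbounded.

a) Let $R=U'(f_\alpha)/U'(f)$ and $R_*=\inf R$. Since $f_\alpha\le h\le f/\kappa$, one has $R_*\ge\kappa^\Gamma>0$. Fix $0<q<(\alpha/c)^{1/\gamma}$ and $x>0$.

If $f_\alpha(x)\le\lambda_qf(x)$, then $R(x)\ge\lambda_q^{-\Gamma}$. Otherwise $g_\alpha(x)\le g(y)$ by (20), and (4) gives
$$U'(f_\alpha(x))\ge\alpha R_*\Psi(g(y))\ge\frac\alpha cR_*U'(qf(x))\ge\frac\alpha c\,q^{-\gamma}R_*U'(f(x)).$$
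Thus $R_*\ge\min\{\lambda_q^{-\Gamma},(\alpha/c)q^{-\gamma}R_*\}$. Since $(\alpha/c)q^{-\gamma}>1$, it follows that $R_*\ge\lambda_q^{-\Gamma}$.

Letting $q\uparrow(\alpha/c)^{1/\gamma}$ gives $R_*\ge L(c)^{-\Gamma}$. Wherever $f_\alpha>f$, one has $R\le(f_\alpha/f)^{-\gamma}$. Since $L(c)\ge1$, this proves a).

b) Let $q=(\alpha/b)^{1/\gamma}$, so that $\lambda_q=L(b)\in(0,1]$. Define $\tilde f$ by $U'(\tilde f)=\lambda_q^{-\Gamma}U'(f)$. Then $\lambda_q^{\Gamma/\gamma}f\le\tilde f\le\lambda_qf$, so $\tilde f$ is interior. By (20),
$$\beta_{\tilde f}(x)=\frac{U'(f(x))}{\Psi(h(x)-\tilde f(x))}\ge\frac{U'(f(x))}{\Psi(g(y))}\ge\frac{b\,U'(f(x))}{U'(qf(x))}\ge bq^\gamma=\alpha .$$
Theorem 5.2 a) gives $\tilde f\le f_\alpha$. $\square$

## 6. EXAMPLES

### 6.1. Example: logarithmic utility

Let $U(a)=\ln a$. In this case the bounds do not depend on the technology.

**Corollary 6.1.** Let $b\le\alpha\le c$ be admissible. For any $h$ satisfying Assumption 4.1 and any distribution of $\xi$, every $\pi\in\mathcal E_x[b,c]$ satisfies
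$$\frac{1-c}{1-\alpha}\le\frac{a_t}{f_\alpha(x_t)}\le\frac{1-b}{1-\alpha}.$$

*Proof.* Let $z$ be admissible. The geometric mean $Y\mapsto\exp E\ln Y$ is concave and increasing. Applied to the probability measure that gives time $t$ the weight $(1-z)z^t$, this shows that $\exp((1-z)V_z)$ is concave. Applied to the law of $\xi$, it shows that $W=\exp((1-z)H_z)$ is concave.

Hence, for $k<k'$,
$$\frac{W(k')}{W'(k')}\ge\frac{W(k)}{W'(k)}+k'-k.$$
By (4), $f_z=\frac{1-z}z\,(W/W')(g_z)$. So $f_z$ satisfies (19) with $\kappa=1-z$. Theorem 5.7 a) gives $f_{z'}\le\frac{1-z'}{1-z}f_z$ for $z'\le z$. The result now follows from (9). $\square$

Now take $h(x)=x^\sigma$, with $0<\sigma\le1$ and $E|\ln\xi|<\infty$ (compare [4, Section 6.1]). Every factor is admissible. The policy $(1-z\sigma)x^\sigma$ has implied factor $z$ and satisfies (P), so it equals $f_z$. For $\sigma=1$, both bounds of Corollary 6.1 are attained.

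Here $V_\alpha(x)=\frac{\sigma}{1-\alpha\sigma}\ln x+\text{const}$. Put $\varphi(s)=\ln(1-s)+\frac{\alpha\sigma}{1-\alpha\sigma}\ln s$. By (9), a policy in $\mathcal E_x[b,c]$ invests a fraction $s_t\in[b\sigma,c\sigma]$ of its output, so $E|\ln x_t|=O(t)$. Telescoping the optimality equation shows that its loss is $\sum_t\alpha^tE[\varphi(\alpha\sigma)-\varphi(s_t)]$. Since $\varphi$ is concave,
$$\Lambda(\alpha,\varepsilon)=\max_\pm\frac{\varphi(\alpha\sigma)-\varphi((\alpha\pm\varepsilon)\sigma)}{1-\alpha}\sim\frac{\sigma\varepsilon^2}{2\alpha(1-\alpha)(1-\alpha\sigma)^2}.$$
Also $M(\alpha,\varepsilon)=\sigma x^\sigma\varepsilon$. So the exponents in Theorem 5.6 b) and c) are exact.

### 6.2. Example: power utility

Let $U(a)=a^{1-\gamma}/(1-\gamma)$ with $0<\gamma<1$, and let $h(x)=x$. Put $\mu=E\xi^{1-\gamma}$ and suppose that $\alpha\mu<1$ (compare [4, Section 6.2]).

The policy $f(x)=\kappa x$ has the constant implied factor $\beta=(1-\kappa)^\gamma/\mu$. By Theorem 5.2, $f_\alpha(x)=(1-(\alpha\mu)^{1/\gamma})x$. Substitution gives $f_\alpha=L(\beta)f$. Thus both bounds of Theorem 5.7 can be attained.

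### 6.3. Example: exceptional discount factors

**Lemma 6.2.** Let $[z_0,z_1]\subset(0,1)$, and let $\psi:[z_0,z_1]\to[0,1]$ be continuous and nondecreasing. There is a CIP with bounded utility, $h(x)=x$ and constant $\xi$ such that $f_z(10)=8-z-\psi(z)$ on $[z_0,z_1]$. For $x=10$, $\alpha\in(z_0,z_1)$ and small $\varepsilon$, it satisfies
$$\Lambda(\alpha,\varepsilon)\ge\frac\varepsilon2\big(\psi(\alpha+\varepsilon)-\psi(\alpha+\varepsilon/2)\big).\tag{21}$$

*Proof.* Let $\xi=R=z_0$. Put $q_t(z)=z^{1/2-t}R^{-t}$ and $k(z)=2+z+\psi(z)$. On $[z_0,z_1]$ one has $q_0<1<q_1\le R^{-3/2}$, and $q_t>R^{-2}$ for $t\ge2$. Choose $\nu\in(0,1)$ so small that
$$e(z)=\nu\sum_{t\ge2}R^{-t}q_t(z)^{-2}=\frac{\nu R^2z^3}{1-Rz^2}$$
satisfies $e<1$ and $e'<1$ on $[z_0,z_1]$. Define
$$u(q_0(z))=10-k(z),\qquad u(q_1(z))=R(k(z)-e(z)),\qquad u(q)=\nu q^{-2}\quad(q\ge R^{-2}).$$
These three pieces are continuous and strictly decreasing, with values in $(6,8)$, $(R,4)$ and $(0,R)$, respectively. Extend $u$ to a continuous decreasing bijection of $(0,\infty)$ that equals $q^{-1/2}$ near zero. Then $U(a)=\int_0^au^{-1}(s)\,ds$ is bounded and satisfies Assumption 4.2.

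The sequence $a_t=u(q_t(z))$ satisfies $\sum_tR^{-t}a_t=10$. It is therefore an interior policy from $x=10$, with $R^{-t}x_t\to0$. Its implied factor is $q_t/(Rq_{t+1})=z$, and $z^tp_tx_t=\sqrt z\,R^{-t}x_t\to0$. By Theorem 5.2 it is optimal for $z$, so $f_z(10)=10-k(z)$.

Finally, let $z=\alpha+\varepsilon/2$ and $z'=\alpha+\varepsilon$. Apply (10) with discount factor $\alpha$ to $\pi=f_z$ and $\bar\pi=f_{z'}$. All terms on the right are nonpositive. Keeping only the first gives
$$\ell(\alpha,z')\ge v_\alpha(f_z,10)-v_\alpha(f_{z'},10)\ge(1-\alpha/z)\sqrt z\,\big(k(z')-k(z)\big),$$
which implies (21). $\square$

**Corollary 6.3.**

a) For every null set $N$ contained in a compact subinterval of $(0,1)$, there are a CIP and an initial wealth for which both rates of Theorem 5.6 b) fail at every $\alpha\in N$.

b) For every $\alpha\in(0,1)$ and every positive function $w$ with $w(0+)=0$, there are a CIP and an initial wealth for which $\Lambda(\alpha,\varepsilon)$ is not $O(\varepsilon w(\varepsilon))$.

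*Proof.* a) Take $(z_0,z_1)\supset N$ and open sets $O_n\supset N$ of measure less than $2^{-n}$. Put $\psi(z)=\sum_{n\ge1}\operatorname{Leb}(O_n\cap[0,z])$. Then $\psi'=\infty$ on $N$, so $M/\varepsilon\to\infty$ there.

If $\Lambda=O(\varepsilon^2)$ at some $\alpha\in N$, then (21) gives $\psi(\alpha+\varepsilon)-\psi(\alpha+\varepsilon/2)=O(\varepsilon)$. Summing over $\varepsilon,\varepsilon/2,\dots$ gives $\psi(\alpha+\varepsilon)-\psi(\alpha)=O(\varepsilon)$, a contradiction.

b) Choose small numbers $\varepsilon_n$ with $\varepsilon_{n+1}<\varepsilon_n/2$ and $\sum_nnw(\varepsilon_n)\le1$. Let $\psi$ increase by $nw(\varepsilon_n)$ on $[\alpha+\varepsilon_n/2,\alpha+\varepsilon_n]$, and apply (21). $\square$

### 6.4. Example: the role of the hypotheses

In both cases below, $h(x)=x$ and $\xi=1$.

1. *Condition (T) cannot be formed with the true discount factor.* Let $U=\ln$, $\alpha<c<1$ and $n>0$. Take $a_t=x_t/(1+w_t)$, where $w_t=c/(1-c)+nc^{-t}$. Then $\beta_t=w_t/(1+w_{t+1})=c$ and $\alpha^tp_tx_t=\alpha^t(1+w_t)\to0$. Thus the transversality condition of [4] holds for this time-dependent policy. Yet $a_0\to0$ as $n\to\infty$, so the loss tends to infinity, however close $c$ is to $\alpha$.

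2. *Assumption 4.2 b) cannot be omitted from Theorem 5.6.* Let $U'(a)=\exp(a^{-1/2})$, so that $U(a)\sim-2a^{3/2}\exp(a^{-1/2})$ at zero. For $z\in(0,1)$ take $a_t=(n+t\ln(1/z))^{-2}$, with $n>0$ chosen so that $\sum_ta_t=x$. Then $\beta_t=z$, condition (T) holds, and $z^t|U(a_t)|$ is of exact order $t^{-3}$. Every factor is admissible by Lemma 4.3, whose proof does not use Assumption 4.2 b). However, this policy has value $-\infty$ for each factor $\alpha>z$. Hence $\Lambda(\alpha,\varepsilon)=\infty$ for every $\alpha$ and every small $\varepsilon>0$.
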